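# The cost of the Gauss-Newton metric: sharp deterministic and nearly sharp randomized bounds on the number of Euclidean projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each iteration of a constrained Gauss-Newton method projects a point onto the feasible set in the metric of a positive definite matrix $H$. We study how many Euclidean projections onto an otherwise unknown compact convex set are needed for this step. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H$, and let $h$ be the largest $k$ with $\lambda_k\ge k^2\lambda_{n+1-k}$. Suppose that $h$ exceeds an absolute constant and that the normalized accuracy satisfies $\varepsilon\le(\lambda_n/\lambda_1)^{30}$. Then the deterministic worst-case complexity is $h\log(1/\varepsilon)$, up to absolute constant factors. The lower bound persists when the method also has a linear minimization oracle and all generalized Jacobians of the Euclidean projection. Randomized methods using projections alone gain at most a factor of order $\log h$, and at most a constant factor under an additional spectral condition. Only oracle calls are counted.

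**Keywords:** constrained nonlinear least squares; Gauss-Newton methods; approximate projection; oracle complexity; lower bounds.

## 1 Introduction

Consider the problem

$$\min_{x\in C}\ G(x):=\tfrac12\|F(x)\|^2, \tag{1}$$

where $C\subset\mathbb R^n$ is nonempty, compact and convex, and $F$ is smooth with injective derivative. The proximal Gauss-Newton method of Salzo and Villa [17] iterates

$$x_{i+1}=P_C^{H_i}\big(x_i-H_i^{-1}\nabla G(x_i)\big),\qquad H_i=F'(x_i)^TF'(x_i), \tag{2}$$

where $P_C^H$ is the projection in the norm $\|x\|_H=\langle x,Hx\rangle^{1/2}$. Since $P_C^H$ is rarely explicit, Gonçalves and Menezes [9] replaced it by an approximate projection and proved local and global convergence results. They also observed [9, Remark 1(iii)] that the Euclidean projection $P_C$ cannot simply be substituted in (2), because fixed points would no longer have to be stationary. Yet $P_C$ is often the operation that is available, as for balls, simplices and many sets defined by eigenvalues. This raises the question of how many calls to $P_C$ the correct metric costs.

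Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $H$, and put $\kappa=\lambda_1/\lambda_n$. Splitting methods need $O(\sqrt\kappa)$ calls per digit of accuracy [7], and the center of gravity method needs $O(n)$ [13]. For a rank-$r$ modification of the identity, Becker, Fadili and Ochs [4] reduce the task to $r$ equations and solve them by a semismooth Newton method, which is locally superlinear for tame sets.

Existing lower bounds do not settle the question. Those of Woodworth and Srebro [19] for proximal oracles use a dimension that grows with the number of calls, so they do not describe a fixed $H$ at high accuracy. The bounds in [10, 15] also hide the feasible set, but concern linear minimization oracles. The dimension-dependent theory in [13, 14] concerns first-order and separation oracles. A projection oracle is much stronger than these, since one call solves the problem when $H=I$.

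We show that the answer is governed by the index

$$h(H):=\max\{k\in\{1,\dots,n\}:\ \lambda_k\ge k^2\lambda_{n+1-k}\}\le\min\{n,\sqrt\kappa\}. \tag{3}$$

Our first goal is the deterministic case. We prove that, if $h=h(H)$ exceeds an absolute constant and $\varepsilon\le h^{-20}$, then $\Omega(h\log(1/\varepsilon))$ calls are necessary for an $\varepsilon$-approximate projection onto a set in the unit $H$-ball. No logarithmic factor is lost, although the number of calls may far exceed $n$. The bound allows linear minimization calls and complete local information about $P_C$, so it covers conditional gradient and semismooth Newton solvers. A method with $O(h\log(\kappa/\varepsilon))$ calls shows that the order is attained when $\varepsilon\le1/\kappa$.

Our second goal is the randomized case, for the projection oracle alone. For large $h$ and $\varepsilon\le h^{-60}$, we prove the lower bound $\Omega((h/\log h)\log(1/\varepsilon))$. The loss of $\log h$ disappears if about $h\log h$ eigenvalues at each end of the spectrum are separated by a factor of order $h^2$.

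The lower bounds are the main contribution. The upper bound parallels the behavior of conjugate gradients with outlying eigenvalues [1], and hybrids of cutting planes with dimension-free methods appear in [6, 16]. The deterministic lower bound uses a minimax extension step as in [12], a lemma of Gluskin's type [8], and the ideas of freezing dangerous constraints [3] and tracking a barrier potential [2]. The randomized bound uses the conditional invariance of a random matrix, as in [5].

Section 2 contains notation and the oracle model. Section 3 presents the method. Sections 4 and 5 prove the lower bounds, and Section 6 returns to problem (1).

## 2 Notation and preliminary results

We write $\|\cdot\|$ for the Euclidean norm and $\langle x,z\rangle_H=\langle x,Hz\rangle$. Logarithms are natural. The following facts are proved in [11, Section 5].

**Lemma 1.** *Let $X$ be a real random variable with a log-concave density, mean zero and standard deviation $s$. Then $\Pr(X\le0)\ge1/e$, the density is at most $1/s$, and $\Pr(|X|>ts)\le e^{1-t}$ for $t\ge0$.*

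**Lemma 2.**

**i)** *If $X_1,\dots,X_N$ are centered and jointly Gaussian, then $\Pr(\max_i|X_i|\le1)\ge\exp(-\sum_i\operatorname{Var}X_i)$.*

**ii)** *If $L$ is a subspace of dimension $d\ge1$ and $\sum_i\|v_i\|^2\le d/4$, then some unit vector $a\in L$ satisfies $|\langle a,v_i\rangle|\le2/\sqrt d$ for all $i$.*

*Proof.* By Šidák's inequality [18], the probability in (i) is at least $\prod_i\Pr(|X_i|\le1)$. A factor with variance $s^2$ is at least $1-s^2/2$ if $s\le1$, and at least $0.68/s$ if $s\ge1$. Both are at least $e^{-s^2}$.

For (ii), let $\xi$ be standard Gaussian in $L$. By (i), $\max_i|\langle\xi,v_i\rangle|\le1$ with probability at least $e^{-d/4}$. Chernoff's bound gives $\Pr(\|\xi\|^2\le d/4)\le(e^{3/4}/4)^{d/2}<e^{-d/4}$. Normalize a vector in the first event and outside the second. □

### 2.1 Approximate projections and the oracle model

**Definition 1** ([9]). *A point $x\in C$ is an $\varepsilon$-approximate projection of $y$ onto $C$ if $\langle y-x,x'-x\rangle_H\le\varepsilon$ for all $x'\in C$.*

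Convexity and the optimality condition for $P_C^H(y)$ show that such a point satisfies

$$\tfrac12\|x-y\|_H^2\le\min_{x'\in C}\tfrac12\|x'-y\|_H^2+\varepsilon,\qquad \|x-P_C^H(y)\|_H\le\sqrt\varepsilon. \tag{4}$$

**Definition 2.** *A method knows $H$, $y$ and $\varepsilon$, and knows that $C$ is a nonempty closed convex subset of $\{x:\|x-y\|_H\le1\}$. It may evaluate $P_C$ at adaptively chosen points, and must return an $\varepsilon$-approximate projection of $y$. We denote by $N(H,\varepsilon)$ the least number of calls with which a deterministic method succeeds for every such $C$. We define $N^{\rm ran}(H,\varepsilon)$ likewise for measurable randomized methods that succeed, for every $C$, with probability at least $1/2$.*

Translations and dilations commute with Euclidean projections. We therefore take $y=0$, and multiply $H$ by a positive scalar when convenient.

Both lower bounds use the following reduction. Suppose that $\lambda_m\ge k^2\lambda_{n+1-m}$ with $k>1$, and let $2\nu+1\le m$. Then $2m\le n$, and after scaling $\lambda_i\ge k$ and $\lambda_{n+1-i}\le1/k$ for $i\le m$. The plane spanned by the corresponding two eigenvectors contains a unit vector with any prescribed Rayleigh quotient in $[1/k,k]$. These planes are mutually orthogonal and $H$-orthogonal. Hence there is a subspace $\mathbb W=\mathbb E\times\mathbb R$, with $\mathbb E=E_1\oplus E_2$ and $\dim E_1=\dim E_2=\nu$, on which

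$$\|(x,s)\|_H^2=k\|x_{E_1}\|^2+k^{-1}\|x_{E_2}\|^2+s^2 .$$

On $\mathbb E$ we write $H$ for $\operatorname{diag}(kI,k^{-1}I)$. If $C\subset\mathbb W$, only the component of a query in $\mathbb W$ matters.

We say that $c\in\mathbb E$ *solves* a compact convex set $D\subset\mathbb W$ if, for some $s_c$,

$$(c,s_c)\in D\quad\text{and}\quad s\ge s_c-\langle Hc,x-c\rangle\quad\text{for all }(x,s)\in D. \tag{5}$$

**Lemma 3.** *Let $c$ solve $D$, and assume that $\|x\|_H\le L$ and $|s|\le L^2$ on $D$. Let $0<\varepsilon\le4^{-4}$, $\theta=\varepsilon^{1/4}/L$ and $\iota(x,s)=(\theta x,\frac12+2\theta^2s)$. Let $C$ be the closed Euclidean $r$-neighborhood of $\iota(D)$ in $\mathbb W$, where $0\le r\le\varepsilon/\sqrt k$. Then $C$ lies in the unit $H$-ball, and every $\varepsilon$-approximate projection $\iota(\hat x,\hat s)$ of $0$ onto $C$ satisfies*

$$\|\hat x-c\|\le3\sqrt k\,L\,\varepsilon^{1/4}.$$

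*Proof.* On $D$ we have $\|\iota\|_H^2\le1/16+(5/8)^2$, which gives the first claim. Moreover,

$$\tfrac12\|\iota(x,s)\|_H^2=\tfrac18+\theta^2\big(\tfrac12\|x\|_H^2+s\big)+2\theta^4s^2 .$$

Choose $(x,s)\in D$ with $\|\iota(x,s)-\iota(\hat x,\hat s)\|\le r$. By (4), the displayed quantity exceeds its value at $(c,s_c)$ by at most $2\varepsilon$. By (5), it follows that $\frac12\theta^2\|x-c\|_H^2\le2\varepsilon+2\theta^4L^4=4\varepsilon$. Thus $\|x-c\|\le\sqrt{8k}\,L\varepsilon^{1/4}$, while $\|\hat x-x\|\le r/\theta\le L\varepsilon^{3/4}$. □

Under $\iota$, Euclidean projections become projections for the inner product

$$[(x,s),(x',s')]:=\langle x,x'\rangle+4\theta^2ss'. \tag{6}$$

## 3 The method and its complexity

Put $h=h(H)$. If $n>2h$, scale $H$ so that $\lambda_{h+1}\lambda_{n-h}=1$, and let $V$ be spanned by eigenvectors for the $h$ largest and the $h$ smallest eigenvalues. By (3), the other eigenvalues lie in $[1/(2h),2h]$. If $n\le2h$, scale so that $\lambda_1=1$ and take $V=\mathbb R^n$. In both cases $\dim V\le2h$ and the spectrum lies in $[1/\kappa,\kappa]$.

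Let $\Pi$ be the orthogonal projector onto $V^\perp$, and put $x_*=P_C^H(0)$ and $w_*=(I+H)x_*$. Note that $\|w_*\|\le2\sqrt\kappa$. For $w\in\mathbb R^n$, one oracle call gives

$$c=(I+H)^{-1}w,\qquad x(w)=P_C(c-Hc),\qquad r(w)=x(w)-c .$$

**Lemma 4.** *The point $x(w)$ is a $2\kappa^{3/2}\|r(w)\|$-approximate projection of $0$, and*

$$\langle r(w),w_*-w\rangle\ge\|r(w)\|^2+\frac1{5h}\|\Pi(w_*-w)\|^2. \tag{7}$$

*Proof.* The vector $u=-Hc-r$ is normal to $C$ at $x$, and $-Hx=u+(I-H)r$. The first claim follows from $\|I-H\|\le\kappa$ and $\operatorname{diam}C\le2\sqrt\kappa$.

Put $d=x_*-c$. Since $-Hx_*$ is normal at $x_*$, monotonicity gives $\langle Hd-r,r-d\rangle\ge0$, that is, $\langle r,(I+H)d\rangle\ge\|r\|^2+\|d\|_H^2$. Now use $(I+H)d=w_*-w$ and $\mu/(1+\mu)^2\ge1/(5h)$ for $\mu\in[1/(2h),2h]$. □

The method keeps a Gaussian weight $f$ and a list of cuts. It runs in phases $j=0,1,\dots$, with

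$$\sigma_j=2^{1-j}\sqrt\kappa,\qquad\rho_j=12\sigma_j,\qquad T=21600\,h .$$

For a query $w_t$, write $r_t=r(w_t)$ and $u_t=r_t/\|r_t\|$. A cut created at $w_t$ in phase $i$ is read, in each phase $j\ge i$, as

$$\langle u_t,w-w_t\rangle\ge\|r_t\|-\sqrt{\rho_i\rho_j}. \tag{8}$$

Let $K$ be the polyhedron defined by the current cuts.

**Gaussian centroid method (GCM)**

**Step 0 (Initialization).** Set $j=t=0$, $K=\mathbb R^n$ and $f(w)=\exp(-\|w\|^2/(2\sigma_0^2))$.

**Step 1 (Oracle call).** Let $w_t$ be the mean of the density proportional to $f1_K$. If $2\kappa^{3/2}\|r_t\|\le\varepsilon$, return $x(w_t)$.

**Step 2 (Cut or tilt).** If (8) with $i=j$ removes at least a quarter of $\int_Kf$, add it to the list. Otherwise multiply $f(w)$ by $\exp(\langle u_t,w-w_t\rangle/(20\rho_j))$. We call this a tilt.

**Step 3 (Change of phase).** If phase $j$ now contains $T$ tilts, made at points $w_s$, multiply $f(w)$ by $\exp\big(-\frac3{2T\sigma_j^2}\sum_s\|\Pi(w-w_s)\|^2\big)$ and increase $j$ by one. In either case, increase $t$ by one and go to Step 1.

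**end**

**Theorem 5.** *For every $H$ and $0<\varepsilon\le1/2$, GCM returns an $\varepsilon$-approximate projection after at most $c_1h(H)\log(\kappa/\varepsilon)$ calls, where $c_1$ is an absolute constant.*

**Example 1.** If $F'(x)$ has singular values $j^{-s}$, $1\le j\le n$, with $s>0$ fixed, then $h$ is of order $n^{s/(s+1)}$. This is polynomially smaller than both $n$ and $\sqrt\kappa=n^s$.

### 3.1 Proof of Theorem 5

Let $m=\dim V$. In phase $j$, the function $-\log f$ is quadratic with Hessian $\sigma_0^{-2}(I-\Pi)+\sigma_j^{-2}\Pi$. We follow the quantity

$$\Psi=(2\pi)^{-n/2}\sigma_0^{-m}\sigma_j^{m-n}\int_Kf,$$

which is initially $1$. A cut multiplies it by at most $3/4$.

*Tilts.* At a tilt, $X=\langle u_t,w-w_t\rangle$ is centered and log-concave, and $\Pr(X<\|r_t\|-\rho_j)<1/4$. By Lemma 1, $\|r_t\|<\rho_j$ and $\Pr(-\rho_j\le X\le0)>1/10$. Hence the standard deviation of $X$ is at most $10\rho_j$. The tail bound gives $\mathbf E\,e^{X/(20\rho_j)}\le2\sqrt e$, so a tilt multiplies $\Psi$ by less than $4$.

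*Changes of phase.* If $V^\perp=\{0\}$, then $\Psi$ does not increase. Otherwise let $\mu$ be the maximizer of $f$ and $\bar w$ the average of the $T$ points in Step 3. Choose a subspace $W\subset V^\perp$ of codimension one that is orthogonal to $\bar w-\mu$. The multiplier in Step 3 is at most $\exp(-3\|(w-\mu)_W\|^2/(2\sigma_j^2))$.

The function $f$ is a product of a factor on $W^\perp$ and a Gaussian on $W$. Let $\nu_\sigma$ be the product of the measure given by the first factor and the normal law $\mathcal N(\mu_W,\sigma^2I_W)$. Then, with the same constant $a>0$,

$$\Psi=a\,\nu_{\sigma_j}(K),\qquad\Psi_{\rm new}\le2a\,\nu_{\sigma_j/2}(K_{\rm new}).$$

The measure $\nu_{\sigma_j}$ is the convolution of $\nu_{\sigma_j/2}$ with $\mathcal N(0,\frac34\sigma_j^2I_W)$. A cut from phase $i$ moves by $(1-2^{-1/2})\sqrt{\rho_i\rho_j}$. Lemma 2(i) therefore gives

$$\nu_{\sigma_j}(K)\ge\nu_{\sigma_j/2}(K_{\rm new})\exp\Big(-\sum_{\rm cuts}2^{i-j}/16\Big).$$

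Over all changes of phase, each cut contributes at most $1/8$ to these sums. If $N$ cuts have been made and the phase is $j$, we obtain

$$\Psi\le(3/4)^N\,4^{(j+1)T}\,2^j\,e^{N/8}. \tag{9}$$

*A lower bound.* By (7) and $\|r_t\|<\rho_j$, a tilt increases $\log f(w_*)$ by at least $\|\Pi(w_*-w_t)\|^2/(100h\rho_j^2)$. This equals the amount later subtracted for it in Step 3. Thus $f(w_*)\ge e^{-1/2}$ throughout.

Also by (7), $K$ contains $w_*\pm d$ whenever $|\langle u_t,d\rangle|\le12\sigma_j$ for all cuts. In particular, Step 1 is well defined. Since $f(w_*+d)+f(w_*-d)\ge2f(w_*)e^{-\|d\|^2/(2\sigma_j^2)}$, Lemma 2(i) yields

$$\Psi\ge e^{-1/2}\,2^{-jm}\,e^{-N/144}. \tag{10}$$

As $\log(4/3)-1/8-1/144>1/7$, inequalities (9) and (10) imply $N=O(h(j+1))$. No tilt can occur in a phase with $2\kappa^{3/2}\rho_j\le\varepsilon$, so $j=O(\log(\kappa/\varepsilon))$. The theorem now follows from Lemma 4. □

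## 4 A lower bound for deterministic methods

In this section a call may be of either of two kinds. It returns the germ of $P_C$ at the query point, which determines its value and all its generalized Jacobians there. Or it returns a minimizer over $C$ of a chosen nonzero linear function. We refer to this as the *extended oracle*.

**Theorem 6.** *There are absolute constants $c_2,h_0>0$ with the following property. If $h=h(H)\ge h_0$ and $0<\varepsilon\le h^{-20}$, then every deterministic method for the problem in Definition 2 needs at least $c_2h\log(1/\varepsilon)$ calls in the worst case, even with the extended oracle.*

Since $h\le\sqrt\kappa$, Theorems 5 and 6 determine the complexity for each individual matrix.

**Corollary 7.** *If $h(H)\ge h_0$ and $0<\varepsilon\le\kappa^{-10}$, then*

$$c_2\,h(H)\log(1/\varepsilon)\le N(H,\varepsilon)\le2c_1\,h(H)\log(1/\varepsilon).$$

**Remark 1.** (i) Some restriction on $H$ is needed, because $N(I,\varepsilon)\le1$. (ii) The hard set depends on the method and on $\varepsilon$. There is thus no conflict with the local superlinear convergence proved in [4] for a fixed tame set.

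### 4.1 Proof of Theorem 6

Use the reduction of Subsection 2.1 with $m=h$ and $\nu=k=\lfloor(h-1)/2\rfloor$. Throughout, $k$ is larger than a suitable absolute constant. We construct $D$ inside the cube $[-1,1]^{2k+1}$, so Lemma 3 applies with $L=2k$. We first answer ordinary projection queries for $D$ in the inner product (6).

On $E_1\oplus E_2$, put $A=\operatorname{diag}(k^{-1}I,I)$ and $B=HA=\operatorname{diag}(I,k^{-1}I)$, so that $AB=I/k$. The adversary keeps a scale $\rho>0$ and a candidate solution

$$\Gamma(p)=\big(Ap,\,-\|p\|^2/(2k)\big).$$

It also keeps a finite set $\mathcal A$ of points that will belong to $D$, and a finite family $\mathcal B$ of halfspaces that will contain $D$. Members of either collection are called *items*. Each has data $(S,\zeta,\lambda,M)$:

- A halfspace $\{(x,s):\langle v,x\rangle-\lambda s\le b\}$ has $S=b-\langle v,Ap\rangle-\lambda\|p\|^2/(2k)$, $\zeta=v+\lambda Bp$ and $M=A$.
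- A point $(x,s)$ has $S=s+\langle Bp,x\rangle-\|p\|^2/(2k)$, $\zeta=Ap-x$, $\lambda=1$ and $M=B$.

Thus $S$ is the slack of $\Gamma(p)$ in the halfspace, or the slack of the point in (5). In both cases, replacing $p$ by $p+d$ gives

$$S_+=S-\langle M\zeta,d\rangle-\lambda\|d\|^2/(2k),\qquad\zeta_+=\zeta+\lambda M^{-1}d/k. \tag{11}$$

Define the *load* of an item by $\pi=(\rho^4\lambda^2+\rho^2\|\zeta\|_M^2)^{1/2}/S$. The adversary maintains

$$\mathcal A\subset\bigcap\mathcal B,\qquad S>0\ \text{ and }\ \pi\le100\ \text{ for every item},\qquad\sum\pi^2\le10^{-5}k. \tag{12}$$

Initially $p=0$, $\rho=10^{-3}$, $\mathcal A=\emptyset$, and $\mathcal B$ consists of the $4k+2$ halfspaces defining the cube. Then (12) holds.

Let a query $Z=(z,s)$ be given. Call an item *heavy* if its present load is at least $1$, and *light* otherwise. The next lemma moves the candidate in directions about which the query and the heavy items carry no information. Put $K_0=4\cdot10^9$.

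**Lemma 8.** *There are unit vectors $e\in E_1$ and $a\in E_2$, orthogonal to $z$, to $p$ and to $\zeta$ for every heavy item, such that*

$$\rho|\langle\zeta,e\rangle|\le S/20,\qquad\rho|\langle\zeta,a\rangle|\le S/20 \tag{13}$$

*for every item. They can be chosen so that, after the update*

$$p_+=p+\rho(e+a),\qquad\rho_+^2=(1-K_0/k)\rho^2,$$

*every item has $S_+\ge S/2$ and $\pi_+<100$, every light item has $\pi_+\le2$, and $\sum\pi_+^2\le10^{-5}k-2\cdot10^4$.*

*Proof.* There are at most $10^{-5}k$ heavy items. The orthogonality conditions therefore leave subspaces of $E_1$ and $E_2$ of dimension at least $k/2$. Apply Lemma 2(ii) in each of them to the vectors $60\rho M^{1/2}\zeta/S$, whose squared norms sum to at most $0.036k$. We get

$$\rho|\langle M^{1/2}\zeta,e\rangle|\le S/(20\sqrt k),\qquad\rho|\langle M^{1/2}\zeta,a\rangle|\le S/(20\sqrt k).$$

Both $e$ and $a$ are eigenvectors of $M$ with eigenvalue $1$ or $1/k$, so (13) follows.

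For $d=\rho(e+a)$, define

$$\alpha=\frac{2\rho^2\lambda\langle\zeta,d\rangle}{k\pi^2S^2},\qquad\beta=\frac{\langle M\zeta,d\rangle}{S}.$$

The preceding bounds give $|\beta|\le1/(10\sqrt k)$. From $\|\zeta\|\le\sqrt k\|\zeta\|_M$ we get $|\alpha|\le\sqrt{2/k}$. Both numbers vanish for heavy items.

Move $p$ by $\pm d$, keeping $\rho$ fixed. Since $|\lambda|\rho^2\le100S$, formula (11) gives $S_\pm\ge(1\mp\beta-100/k)S\ge S/2$ and

$$\pi_\pm^2\le\pi^2\,\frac{1\pm\alpha+2/k}{(1\mp\beta-100/k)^2}\le\pi^2\Big(1\pm(\alpha+2\beta)+\frac{300}k\Big).$$

Replacing $(e,a)$ by $(-e,-a)$ if necessary, assume that $\sum\pi^2(\alpha+2\beta)\le0$, and take the plus sign. The move then multiplies $\sum\pi^2$, and each heavy $\pi^2$, by at most $1+300/k$. Light loads remain at most $2$.

Reducing $\rho$ multiplies each squared load by at most $1-K_0/k$. The claims follow from $(1+300/k)(1-K_0/k)\le1-K_0/(2k)$. □

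Introduce affine coordinates centered at $\Gamma(p_+)$:

$$\xi=x-Ap_+,\qquad t=s+\langle Bp_+,x\rangle-\|p_+\|^2/(2k).$$

In these coordinates a point item is $(-\zeta_+,S_+)$, and a halfspace item is $\langle\zeta_+,\xi\rangle-\lambda t\le S_+$. Define an ellipsoid and a concave function by

$$\mathcal E=\Big\{\frac{\|\xi\|_{A^{-1}}^2}{\rho_+^2}+\frac{t^2}{\rho_+^4}\le10^{-4}\Big\},\qquad\chi=t-\frac1{100}\big(\rho_+^4+\rho_+^2\|\xi\|_B^2\big)^{1/2}.$$

A halfspace has $S_+>0$ and $\pi_+\le100$ exactly when it contains $\mathcal E$. A point has these two properties exactly when $\chi\ge0$ there. On $\mathcal E$ we have $\|\xi\|\le\rho/100$ and $|t|\le\rho^2/100$.

Let $\Delta=(\rho(e-a)/4,\,0)$ in the original coordinates, and put

$$\mathcal X=\operatorname{conv}(\mathcal A\cup\mathcal E),\qquad\mathcal Y=\operatorname{conv}\big(\mathcal A\cup\mathcal E\cup(\mathcal E+\Delta)\big)\cap\{\chi\ge0\}.$$

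**Lemma 9.** *The sets $\mathcal E$ and $\mathcal E+\Delta$ lie in the interior of every halfspace in $\mathcal B$. Moreover, some $Y\in\mathcal Y$ satisfies $[Z-Y,X-Y]\le0$ for all $X\in\mathcal X$.*

*Proof.* The least slack of a halfspace on $\mathcal E$ is $S_+(1-\pi_+/100)>0$. Since $Bp$ is orthogonal to $e$ and $a$, translation by $\Delta$ decreases the slack by $\rho\langle\zeta,e-a\rangle/4$. This is zero for a heavy item, and at most $S/40\le S_+/20$ for a light one. The first claim follows.

Translation by $\Delta$ increases $t$ by $\rho^2(1-1/k)/4$, and $\|\xi\|\le\rho$ on $\mathcal E+\Delta$. Hence $\chi\ge0$ on $\mathcal E+\Delta$. We also have $\chi\ge-\rho^2/40$ on $\mathcal E$, $\chi\ge0$ on $\mathcal A$, and $\chi\ge S/4$ at each light point.

The function $[Z-Y,X-Y]$ is convex in $Y$ and affine in $X$, and both sets are compact and convex. By the minimax theorem, it suffices to find a suitable $Y$ for each $X\in\mathcal X$ separately.

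Write $X=(x,s')$ as a convex combination $\beta_0X_0+\sum_{i\ge1}\beta_iX_i$, with $X_0\in\mathcal E$ and $X_i\in\mathcal A$. Let $\Sigma$ be the sum of $\beta_iS_i$ over the light points. If $\Sigma\ge\beta_0\rho^2$, then $\chi(X)\ge0$ by concavity, and we take $Y=X$.

Otherwise take $Y=X+\beta_0\Delta\in\mathcal Y$. If $\xi_0$ is the $\xi$-coordinate of $X_0$, then

$$Ap-x=\sum_{i\ge1}\beta_i\zeta_i-\beta_0\big(\rho A(e+a)+\xi_0\big).$$

The orthogonality conditions and (13) give

$$\langle z-x,e-a\rangle=\langle Ap-x,e-a\rangle\ge\beta_0\rho\Big(1-\frac1k-\frac{\sqrt2}{100}\Big)-\frac{\Sigma}{10\rho}\ge\frac{\beta_0\rho}2 .$$

Thus $[Z-X,\Delta]\ge\beta_0\rho^2/8=\beta_0[\Delta,\Delta]$, which implies $[Z-Y,X-Y]\le0$. □

*Answering a query.* The adversary returns $Y$ and adds it to $\mathcal A$. If $Y\ne Z$, it also adds $\{X:[Z-Y,X-Y]\le0\}$ to $\mathcal B$. There are at most two new items, each with positive slack and load at most $100$. By Lemmas 8 and 9, (12) is restored.

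For a request to maximize $[Z,\cdot]$, apply Lemma 9 to $\tau Z$ with the same $e$ and $a$, and take a limit point $Y$ as $\tau\to\infty$. Then $[Z,X-Y]\le0$ on $\mathcal X$. The adversary returns $Y$ and adds this point and this halfspace.

*Two consistent sets.* After $N$ queries, $\rho\ge10^{-3}e^{-K_0N/k}$. Let $p_\pm=p\pm\rho a/200$ for any unit vector $a\in E_2$. By (11) and (12), every slack at $p_\pm$ is at least $S/3$. Hence the sets

$$D_\pm=\operatorname{conv}\big(\mathcal A\cup\{\Gamma(p_\pm)\}\big)$$

agree with all the answers. They are solved by the points $Ap_\pm$, which are $\rho/100$ apart.

*Germs.* At a projection query with $Y\ne Z$, let $\mathcal A'$ be the set $\mathcal A$ just after $Y$ is added. The adversary reports the germ at $Z$ of the projection onto $\operatorname{conv}\mathcal A'$.

To verify this report, let $\mathcal F$ consist of $\Gamma(p_\pm)$ and the sets $\mathcal E$ and $\mathcal E+\Delta$ of all later rounds. Then $D_\pm\subset\operatorname{conv}(\mathcal A'\cup\mathcal F)$, and $[Z-Y,X-Y]<0$ on the compact set $\mathcal F$. For $Z'$ near $Z$, its projection $Y'$ onto $\operatorname{conv}\mathcal A'$ therefore satisfies $[Z'-Y',X-Y']\le0$ on $\mathcal A'\cup\mathcal F$. So $Y'$ is also its projection onto $D_\pm$.

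Finally, let $C_\pm$ be the sets of Lemma 3 with $r=\varepsilon/\sqrt k$. Their projections and linear minimizers are explicit functions of those of $D_\pm$. Near a query with $Y=Z$, the projection onto $C_\pm$ is the identity on $\mathbb W$. Thus all extended calls are answered consistently.

A correct method has the same output on $C_+$ and $C_-$. Lemma 3 forces $\rho/100\le12k^{3/2}\varepsilon^{1/4}$, and so

$$e^{-K_0N/k}\le k^{5/2}\varepsilon^{1/4}\le\varepsilon^{1/8}.$$

Therefore $N\ge k\log(1/\varepsilon)/(8K_0)$. □

## 5 A lower bound for randomized methods

The preceding adversary adapts the set to the queries. Against a randomized method, the set must be chosen in advance.

**Theorem 10.** *There are absolute constants $c_3,k_0>0$ with the following property. If $n\ge m\ge k\ge k_0$, $\lambda_m\ge k^2\lambda_{n+1-m}$ and $0<\varepsilon\le k^{-60}$, then*

$$N^{\rm ran}(H,\varepsilon)\ge c_3\min\Big\{k,\frac m{\log k}\Big\}\log\frac1\varepsilon .$$

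**Remark 2.** (i) If $h\ge k_0$ and $\varepsilon\le h^{-60}$, the choice $m=k=h$ gives the bound $c_3(h/\log h)\log(1/\varepsilon)$. (ii) If the hypotheses hold with $k$ of order $h$ and $m\ge k\log k$, and $\varepsilon\le1/\kappa$, then GCM is optimal up to a constant factor among randomized methods too.

### 5.1 Proof of Theorem 10

We first show that one random linear system is hard to solve accurately. We then nest independent copies of it inside a single convex set. Put $\alpha=((k-1)/(k+1))^2$. For $k\ge5$, we have $1-\alpha\ge1/k$ and $\log(1/\alpha)\le5/k$.

**Lemma 11.** *Let $k\ge5$ and $6\le d\le(k\log k)/4$. Let $U$ be a Haar-distributed unitary matrix of order $d$, let $b\in\mathbb C^d$ be a fixed unit vector, and put $\xi=(I-\alpha U)^{-1}b$. Suppose that a deterministic procedure adaptively forms at most $d/3$ products with $U$ or $U^*$. The probability that it applies $U$ to a vector within $e^{-8}k^{-8}$ of $\xi$ is at most $1/4$.*

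*Proof.* We may assume that there are $\lfloor d/3\rfloor$ products and that each gives new information. At any time, $U$ is known on a complex subspace $S$. Conditionally on the history, its restriction $S^\perp\to(US)^\perp$ is a uniformly distributed isometry. The next product reveals unit vectors $v\in S^\perp$ and $w=Uv$. Either $v$ is chosen and $w$ is uniform, or $w$ is chosen and $v$ is uniform.

We maintain an equation for the component $\xi_\perp$ of $\xi$ in $S^\perp$:

$$\xi_\perp=g+RU\xi_\perp,\qquad\|R\|\le\alpha, \tag{14}$$

where $g\in S^\perp$ and $R:(US)^\perp\to S^\perp$ are known. Initially $g=b$ and $R=\alpha I$.

Put $\gamma=v^*Rw$ and $\Pi_1=I-vv^*$. Eliminating the coordinate along $v$ gives the next equation, with

$$g_+=\Pi_1\Big(g+\frac{v^*g}{1-\gamma}Rw\Big),\qquad R_+=\Pi_1\Big(R+\frac{Rw\,v^*R}{1-\gamma}\Big)\Big|_{w^\perp}.$$

For $y\perp w$ and $s=v^*Ry/(1-\gamma)$, we have $R(sw+y)=sv+R_+y$. Taking norms shows that $\|R_+\|\le\alpha$.

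The law of the random vector is invariant under multiplication by a phase. We average over this phase, using that the logarithm of the norm of a complex affine function is subharmonic. First, $\mathbf E\log|1-\gamma|=0$ because $|\gamma|<1$. Next, the Schur complement formula gives $|1-\gamma|\,|\det R_+|=|\det(R-vw^*)|$. Consequently, conditionally on the history,

$$\mathbf E\log|\det R_+|\ge\log|\det R|. \tag{15}$$

With $q=\dim S^\perp$, we claim that also

$$\mathbf E\log\|g_+\|\ge\log\|g\|-\frac{1-\log|\det R|}{q-2}. \tag{16}$$

Normalize $\|g\|=1$, and note that

$$(1-\gamma)g_+=\Pi_1g+\Pi_1\big((v^*g)Rw-\gamma g\big). \tag{17}$$

If $v$ is uniform, averaging over its phase gives $\mathbf E\log\|g_+\|\ge\mathbf E\log\|\Pi_1g\|=-1/(2(q-1))$. This implies (16).

If $w$ is uniform, put $p=\|\Pi_1g\|^2$. Let $\Pi_2$ project onto a $(q-2)$-dimensional subspace of $S^\perp$ orthogonal to $v$ and $g$. For $p>0$, the component of (17) along $\Pi_1g$ is $\sqrt p\,(1+\ell(w))$, with $\ell$ complex linear. Concavity of the logarithm gives

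$$\log\|(1-\gamma)g_+\|\ge p\log|1+\ell(w)|+(1-p)\log\|\Pi_2Rw\|,$$

where the first term is absent if $p=0$. That term has nonnegative mean.

By interlacing and $\|R\|\le1$, the nonzero singular values $s_1,\dots,s_{q-2}$ of $\Pi_2R$ have product at least $|\det R|$. In singular coordinates, $\|\Pi_2Rw\|^2=\sum_{i\le q-2}s_i^2|w_i|^2$, and $\sum_{i\le q-2}|w_i|^2$ has the law $\mathrm{Beta}(q-2,2)$. Concavity and symmetry give

$$\mathbf E\log\|\Pi_2Rw\|^2\ge-\frac1{q-1}-\frac1{q-2}+\frac{2\log|\det R|}{q-2}.$$

This proves (16).

Since $q-2\ge d/3$, summing (15) and (16) gives $\mathbf E\log\|g\|\ge-1-5d/k$ at the end. By (14), $\|g\|/2\le\|\xi_\perp\|\le\|\xi\|\le k$. Thus $\log(k/\|\xi_\perp\|)$ is nonnegative, with mean at most $\frac94\log k+2$. Markov's inequality completes the proof, because every vector to which $U$ was applied lies in $S$. □

*The hard sets.* Let $k$ be large and $d=\lfloor(\min\{m,k\log k\}-1)/4\rfloor$. Use Subsection 2.1 with $\nu=2d$. On the real Euclidean space $\mathbb C^d\times\mathbb C^d$, the map $J_U(x_1,x_2)=(U^*x_2,Ux_1)$ is a symmetric involution. Let $Q_U$ equal $1/k$ on its $+1$ eigenspace and $k$ on its $-1$ eigenspace. Identify this space isometrically with $\mathbb E$ so that $H=Q_I$.

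With $\xi$ as in Lemma 11, define

$$f_U=\frac{(I+Q_U)(0,b)}{4k},\qquad q_U(x)=\tfrac12\|x\|_{Q_U}^2-\langle f_U,x\rangle,\qquad c_U=\frac{(I+H)^{-1}(0,\xi)}{2k}.$$

Both $f_U$ and $c_U$ have norm at most $1/2$. The identity

$$2(H+Q_U)=(I+Q_U)(I-\alpha J_UJ_I)(I+H)$$

shows that $\nabla q_U(c_U)=-Hc_U$.

Let $\varphi(x)=10k(\|x\|-1)$. Define $\psi_U=\max\{q_U,\varphi\}$ for $\|x\|\le3$, and $\psi_U=\varphi$ for $\|x\|\ge2$. Since $-2\le q_U\le5k$ for $\|x\|\le3$, the two definitions agree on the overlap. The function $\psi_U$ is convex, is at least $-2$, and equals $q_U$ within distance $1/4$ of $c_U$.

Set $\eta=k^{-13}$ and $J=\lfloor\log(1/\varepsilon)/(60\log k)\rfloor\ge1$. Take independent Haar matrices $U_1,\dots,U_J$, and use the subscript $j$ in place of $U_j$. Let $\ell_j$ be the affine function tangent to $q_j$ at $c_j$. Define convex functions by $g_J=\psi_J$ and

$$g_j(x)=\max\Big\{\psi_j(x),\ \ell_j(x)+\eta^2\Big(6k+g_{j+1}\Big(\frac{x-c_j}\eta\Big)\Big)\Big\}. \tag{18}$$

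They have two properties.

**(P1)** For $j<J$, the second entry attains the maximum when $\|x-c_j\|\le3\eta$. Indeed, there $\psi_j-\ell_j\le4.5k\eta^2$, whereas $g_{j+1}\ge-2$.

**(P2)** We have $g_j(x)=\psi_j(x)$ when $\|x-c_j\|\ge20k^2\eta$. In particular, $g_j=\varphi$ for $\|x\|\ge2$.

To see (P2), write $x=c_j+\eta x'$. Since $Q_j\succeq I/k$, the inequality $\psi_j-\ell_j\ge10k\eta^2\|x'\|$ holds for $\|x'\|=20k^2$, and beyond by convexity. By downward induction, $6k+g_{j+1}(x')=10k\|x'\|-4k$ there.

The function $\ell_j(x)+\frac12\|x\|_H^2$ differs from $\frac12\|x-c_j\|_H^2$ by a constant. Hence (P1) shows, by induction, that $\bar c=\sum_{j=1}^J\eta^{j-1}c_j$ minimizes $g_1+\frac12\|\cdot\|_H^2$. It therefore solves

$$D=\{(x,s):g_1(x)\le s\le20k\}.$$

Apply Lemma 3 with $L=5\sqrt k$ and $r=0$. A successful method must produce $\hat x$ with

$$\|\hat x-\bar c\|\le15k\varepsilon^{1/4}\le\eta^J. \tag{19}$$

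*Simulating the oracle.* Suppose that $U_1,\dots,U_{j-1}$ are known. Use the coordinates $x'$ given by $x=\sum_{i<j}\eta^{i-1}c_i+\eta^{j-1}x'$. By (P1), there is a known affine function $\Lambda$ such that $g_1(x)=\Lambda(x')+\eta^{2j-2}g_j(x')$ for $\|x'\|\le3$.

Consider three epigraphs, each truncated at $s=20k$:

- $D^0$, for the known function obtained from $g_1$ by replacing $g_j$ with $\varphi$;
- $D^1$, for $\Lambda+\eta^{2j-2}g_j$;
- $D^2$, for $\Lambda+\eta^{2j-2}\psi_j$.

Given a query $Z$, first project it onto $D^0$. This set contains $D$ and agrees with it for $\|x'\|\ge2$. If the result has $\|x'\|\ge2$, it is the true answer.

Otherwise the true answer has $\|x'\|\le2$, because a locally nearest point of a convex set is globally nearest. For the same reason, the true answer is then the projection onto $D^1$. In this case, compute the projection onto $D^2\supset D^1$, and call its $x'$-coordinate a *guess*. By (P2), this projection is the true answer unless the guess is within $20k^2\eta$ of $c_j$.

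Projecting onto $D^2$ needs few products. Let $W$ be the real span of $(0,b)$, $\nabla\Lambda$, the $x'$-coordinate of $Z$, and their images under $J_{U_j}$. Reflection in $W$ preserves $D^2$ and fixes $Z$. By uniqueness, the guess lies in $W$, where $\psi_j$ is known. Thus four initial products with $U_j$ or $U_j^*$, and two per query, suffice.

*Counting queries.* Fix the random seed of the method and divide its run into stages. In stage $j$, we answer queries by the simulation above, and we also treat the final output as a guess. The stage ends at the first guess within $20k^2\eta$ of $c_j$. We then reveal $U_j$ and pass that same query, or the output, to stage $j+1$.

The history at the start of stage $j$ depends only on $U_1,\dots,U_{j-1}$. If (19) holds, all $J$ stages end.

A guess $x'$ that ends stage $j$ determines $(I-\alpha U_j)^{-1}b$ to within $80k^4\eta\le e^{-8}k^{-8}$, through the second block of $2k(I+H)x'$. Let the simulation apply $U_j$ to this block for every guess. With $t=\lfloor d/10\rfloor$, the first $t$ queries or outputs in a stage use at most $3t+4\le d/3$ products.

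Call a stage *short* if it ends within these. By Lemma 11, the expected number of short stages is at most $J/4$. A successful run with fewer than $tJ/4$ queries has more than $3J/4$ short stages, which has probability at most $1/3$.

Averaging over the seed, some fixed choice of $U_1,\dots,U_J$ gives success probability at most $1/3$. Therefore $N^{\rm ran}(H,\varepsilon)\ge tJ/4$, and the theorem follows. □

## 6 Constrained nonlinear least squares

In this section, an upper bound on $\operatorname{diam}C$ is assumed known. Each subproblem can then be rescaled to the form in Definition 2.

**Remark 3.** The method in [9] asks for an approximate projection of $y_i=x_i-H_i^{-1}\nabla G(x_i)$ with tolerance $\theta_i^2\|x_{i+1}-x_i\|_{H_i}^2$. In GCM, $\varepsilon$ enters only the stopping test, so this tolerance can be used directly. Let $0<\theta_i\le1$, let $s=\|P_C^{H_i}(y_i)-x_i\|_{H_i}>0$, and let $R$ be a known bound for $\|x-y_i\|_{H_i}$ on $C$. By (4), accuracy $\theta_i^2s^2/8$ meets the test. The iteration therefore costs at most $c_1h(H_i)\log\big(8\kappa(H_i)R^2/(\theta_is)^2\big)$ Euclidean projections.

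If the residual term of the Hessian is included, the whole local solution of (1) has the same order of cost as one accurate projection. The residual need not be small.

**Corollary 12.** *Let $x_*$ be a stationary point of (1). Assume that $\nabla^2G$ is Lipschitz near $x_*$ and that $H_*=\nabla^2G(x_*)$ is positive definite. There is $\tau_0\in(0,1)$ such that the following holds for $0<\tau\le\tau_0$ and $x_0\in C$ with $\|x_0-x_*\|\le\tau$.*

*Put $t_i=\tau^{2^i}$, and choose symmetric $H_i$ with $\|H_i-\nabla^2G(x_i)\|\le t_i$. Let $x_{i+1}$ be a $t_i^4$-approximate projection of $x_i-H_i^{-1}\nabla G(x_i)$ in the metric $H_i$, computed by GCM. Then, for all sufficiently small $\varepsilon$, the accuracy $\|x_i-x_*\|\le\varepsilon$ is reached after $O(\log\log(1/\varepsilon))$ iterations and at most $c_4h(H_*)\log(1/\varepsilon)$ Euclidean projections, where $c_4$ is absolute.*

*Proof.* Stationarity gives $x_*=P_C^{H_i}(x_*-H_i^{-1}\nabla G(x_*))$. Put $e_i=\|x_i-x_*\|$. Nonexpansiveness, Taylor's formula and (4) give $e_{i+1}\le L(e_i^2+t_i^2)$ for some $L\ge1$, provided that $e_i$ and $t_i$ are small.

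For small $\tau\le(2L)^{-2}$, induction yields $2Le_i\le(2L\tau)^{2^i}\le\tau^{2^{i-1}}$. Let $I$ be the first index with $\tau^{2^{I-1}}\le\varepsilon$. For $\varepsilon\le\tau$, we have $\sum_{i<I}\log t_i^{-4}\le16\log(1/\varepsilon)$.

We may also assume that $H_*/2\preceq H_i\preceq2H_*$, which by (3) implies $h(H_i)\le2h(H_*)+1$. Now sum the bounds of Theorem 5. The condition numbers and the rescaling add only a bounded number of calls per iteration. □

## 7 Final remark

For each matrix whose index $h$ exceeds an absolute constant, the deterministic worst-case cost of a sufficiently accurate metric projection is of order $h$ Euclidean projections per digit. Linear minimization and derivatives of the projection do not lower this order. Randomization, with projections alone, lowers it by at most a factor of order $\log h$. We have not determined whether that factor can actually be gained when Remark 2(ii) does not apply.

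All of these statements count oracle calls in exact arithmetic. The constants are large, and GCM uses integrals of truncated Gaussians, so we make no claim about its running time or practical performance.
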